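\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{An Elementary Proof of the Single-Stage Reformulation of a
Distributionally-Robust Service Center Location Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the mixed 0-1 linear reformulation, due to
Luo (2020), of an uncapacitated distributionally-robust service center location
problem under the maximum attraction principle. The proof is one chain of three
inequalities and an explicit solution at which all three are tight. It uses no
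strong duality, separation or compactness argument. The original statement is not
correct as printed: its program has a wrong sign and a missing constraint, and it
overlooks ties among the utilities. The corrected statement is proved under the
original hypothesis, and each correction is shown to be necessary.

\medskip
\noindent\emph{Key words:} service center location, distributionally-robust
optimization, maximum attraction principle, total variation distance
\end{abstract}

\section{Introduction}
Facility location under uncertain demand is a basic two-stage problem of operations
research. A planner first opens facilities, and then assigns customers to them once
the demand is known. In the distributionally-robust version an adversary chooses
the demand distribution between the two stages, which gives a max-min-max problem.
An exact single-stage reformulation is valuable because it can be passed directly
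to a mixed-integer solver.

In this paper, we revisit such a reformulation for the service center location
model of \citet{luo2020}. The demand of a customer site in that model is the
largest demand attracted by any one open center, and the adversary chooses from a
total variation ball. Theorem~1 of that paper converts the uncapacitated problem
into a mixed 0-1 linear program. Its proof substitutes a closed form for the
recourse value, lifts the adversary's problem to a linear program, applies strong
duality, and linearizes the maxima that remain. We compare the two-stage problem
with the final program directly, and no intermediate program is needed.

The paper makes two contributions:
\begin{enumerate}
\item The reformulation is proved by manipulating finite sums, without invoking any
outside theorem. For each location vector, the same argument yields an optimal
solution of the program and a worst-case distribution.
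\item Three defects of the printed statement are repaired without strengthening its
hypothesis. The case in which its scenario-independent assignment variables can be
kept is identified, and is covered by the same proof.
\end{enumerate}

\subsection*{Literature review}
Distributionally-robust location models in which the opened facilities influence
the customers have been studied by \citet{basciftci2019} for demand and by
\citet{luomehrotra2019} for utilities. Both use moment-based ambiguity sets that
depend on the decision. \citet{luo2021} studied the polytope of the deterministic
maximum attraction model.

Worst-case expectations over a total variation ball are well understood, and we
borrow two ideas from this literature. The first is that the adversary moves
probability from the best outcomes to the worst one. This greedy rule, or its
mirror image, appears in \citet{strehl2008}, \citet{jaksch2010} and
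\citet{charalambous2013}. The second is that a matching dual solution comes from
truncating the payoff at a suitable level. It goes back at least to
\citet{iyengar2005}, and is stated as a strong duality result in
\citet[Lemma~7.1]{chen2026}. Equivalent formulas in terms of conditional
value-at-risk are given by \citet{jiang2018}, \citet{rahimian2019} and
\citet[Proposition~6.13]{kuhn2024}. Certifying optimality by a matching pair of
solutions is also standard. We claim none of these ideas, and we assume none of
these results.

The closest works are \citet{luo2020}, which contains the only earlier proof of the
reformulation known to us, and \citet{debock2026}, which proves the optimality of
the greedy distribution without duality. We use the same distribution and threshold
index as the latter. The proof there makes three successive extremal choices and
five exchange arguments by contradiction, and it does not produce the multipliers
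that a reformulation needs. Here the greedy distribution and the truncated payoff
certify each other, so neither needs an optimality proof of its own.

\section{Problem Formulation}
We recall the model in Section~\ref{sec:model} and prove the reformulation in
Section~\ref{sec:main}. Section~\ref{sec:remarks} compares our statement with the
printed one and is not used in the proof.

\subsection{The distributionally-robust two-stage model}\label{sec:model}
The notation follows \citet{luo2020}, and all index sets are finite.
\begin{center}
\begin{tabular}{l|l}
\hline\hline
$\cS$, $\F$, $\Omega$ & customer sites, candidate locations and scenarios; \\
$\F_i$, $\cS_j$ & locations acceptable to site $i$, and sites that accept location $j$; \\
$b_j$, $B$, $C_j$ & opening cost at $j$, total budget, and capacity at $j$; \\
$u_{ij}\ge 0$ & utility gain per customer of site $i$ served at $j\in\F_i$; \\
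$D^\omega_{ij}\ge 0$ & demand that location $j\in\F_i$ attracts from site $i$ in scenario $\omega$; \\
$\mu_0$, $d\ge 0$ & nominal distribution on $\Omega$, and radius of the ambiguity set; \\
$y_j$ & equal to $1$ if location $j$ is open and to $0$ otherwise. \\
\hline
\end{tabular}
\end{center}
For $f\in\R^\Omega$ write $\E_\mu[f]=\sum_{\omega}\mu^\omega f^\omega$. The feasible
location vectors and the ambiguity set are
\[
Y=\Big\{y\in\{0,1\}^{\F}\;\Big|\;\sum_{j\in\F}b_jy_j\le B\Big\},\qquad
\cP=\Big\{\mu\in\R^\Omega_{+}\;\Big|\;\sum_{\omega\in\Omega}\mu^\omega=1,\ \|\mu-\mu_0\|_1\le d\Big\}.
\]
The location problem is
\begin{equation}\label{opt:DRO}
\max_{y\in Y}\;\min_{\mu\in\cP}\;\sum_{\omega\in\Omega}\mu^\omega Q(y,D^\omega),
\tag{DRO-FL}
\end{equation}
with the recourse function
\begin{equation}\label{opt:recourse}
\begin{aligned}
Q(y,D^\omega)=\max\;&\sum_{i\in\cS}\sum_{j\in\F_i}u_{ij}x_{ij}\\
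\text{s.t. }&\sum_{i\in\cS_j}x_{ij}\le C_jy_j &&\forall j\in\F,\\
&\sum_{j\in\F_i}x_{ij}\le\sum_{j\in\F_i}D^\omega_{ij}q_{ij},\quad
 \sum_{j\in\F_i}q_{ij}\le 1 &&\forall i\in\cS,\\
&x_{ij}\ge 0,\quad 0\le q_{ij}\le y_j &&\forall i\in\cS,\ \forall j\in\F_i.
\end{aligned}
\end{equation}
The constraints involving $q$ express the maximum attraction principle: the flow
out of site $i$ is at most the largest $D^\omega_{ij}$ among the open $j\in\F_i$.

We call the problem \emph{uncapacitated} if $C_j\ge\sum_{i\in\cS_j}D^\omega_{ij}$ for
all $j$ and $\omega$. This includes $C_j=\infty$ with $\infty\cdot0=0$, where the
first constraint says only that a closed location serves nobody.

\subsection{The single-stage reformulation for the uncapacitated case}\label{sec:main}
We first name two properties of the data.

\begin{definition}\label{def:consistent}
The utility gain and demand are \emph{consistent} if, for each scenario $\omega$,
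site $i$ and nonempty $\F'\subseteq\F_i$, the functions $j\mapsto u_{ij}$ and
$j\mapsto D^\omega_{ij}$ have a common maximizer on $\F'$. The \emph{best location is
scenario independent} if, for each site $i$ and nonempty $\F'\subseteq\F_i$, the
functions $j\mapsto u_{ij}D^\omega_{ij}$, $\omega\in\Omega$, have a common maximizer
on $\F'$.
\end{definition}

Consistency is the hypothesis of \citet{luo2020}, whose proof treats the second
property as a consequence of it. The implication holds when the utilities of each
site are distinct, because the maximizer of $u_{ij}$ is then unique. It can fail
when there are ties.

\begin{theorem}[\citealt{luo2020}, Theorem~1, corrected]\label{thm:main}
Let the problem be uncapacitated, with consistent utility gain and demand. Then
\eqref{opt:DRO} is equivalent to the mixed 0-1 linear program
\begin{equation}\label{opt:MILP}
\begin{aligned}
\max\;&\sum_{\omega\in\Omega}\mu_0^\omega(\beta^\omega-\alpha^\omega)-\lambda d-\gamma\\
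\textup{s.t. }&\sum_{i\in\cS}\sum_{j\in\F_i}u_{ij}D^\omega_{ij}s^\omega_{ij}
 +\alpha^\omega-\beta^\omega+\gamma\ge 0 &&\forall\omega\in\Omega,\\
&\alpha^\omega+\beta^\omega\le\lambda,\quad\alpha^\omega\ge0,\quad\beta^\omega\ge 0 &&\forall\omega\in\Omega,\\
&\sum_{j\in\F_i}s^\omega_{ij}\le 1 &&\forall\omega\in\Omega,\ \forall i\in\cS,\\
&0\le s^\omega_{ij}\le y_j &&\forall\omega\in\Omega,\ \forall i\in\cS,\ \forall j\in\F_i,\\
&y\in Y,\quad\lambda\ge0,\quad\gamma\in\R.
\end{aligned}
\end{equation}
More precisely, for every fixed $y\in Y$ the maximum in \eqref{opt:MILP} and the
inner minimum in \eqref{opt:DRO} are attained and equal. If the best location is
scenario independent, the same holds when all $s^\omega_{ij}$, $\omega\in\Omega$, are
replaced by a single variable $s_{ij}$.
\end{theorem}

\begin{proof}
Fix $y\in Y$ and abbreviate
\[
Q^\omega=Q(y,D^\omega),\qquad
Z^\omega=\sum_{i\in\cS}\sum_{j\in\F_i}u_{ij}D^\omega_{ij}s^\omega_{ij},\qquad
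h^\omega=\beta^\omega-\alpha^\omega-\gamma .
\]
The objective of \eqref{opt:MILP} is $\E_{\mu_0}[h]-\lambda d$, and its first
constraint is $h\le Z$. Every feasible solution and every $\mu\in\cP$ satisfy
\begin{equation}\label{eqn:chain}
\E_{\mu_0}[h]-\lambda d\;\le\;\E_\mu[h]\;\le\;\E_\mu[Z]\;\le\;\E_\mu[Q].
\end{equation}
The first inequality holds because
$\E_{\mu_0}[h]-\E_\mu[h]=\sum_\omega(\mu_0^\omega-\mu^\omega)(\beta^\omega-\alpha^\omega)$
and $|\beta^\omega-\alpha^\omega|\le\lambda$. The last holds because
$q_{ij}=s^\omega_{ij}$, $x_{ij}=D^\omega_{ij}s^\omega_{ij}$ is feasible in
\eqref{opt:recourse} and has value $Z^\omega$. It therefore suffices to find one
feasible solution and one $\mu\in\cP$ that make all three inequalities tight.

In scenario $\omega$, let each site $i$ that has an open location in $\F_i$ put
$s^\omega_{ij}=1$ on one such location with the largest $u_{ij}D^\omega_{ij}$, and set
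all other entries to $0$. If the best location is scenario independent, make the
same choice for all $\omega$. In \eqref{opt:recourse}, site $i$ gains at most
$(\max_j u_{ij})(\max_j D^\omega_{ij})$, with both maxima over the open $j\in\F_i$,
and it gains nothing if none is open. By consistency one open location attains
both maxima, so the chosen product is at least this bound. Hence $Z\ge Q$, and so
$Z=Q$. The last inequality is tight.

Number the scenarios so that $Q^1\le\dots\le Q^{|\Omega|}$, and let $k\ge1$ be the
least index with $\sum_{\omega>k}\mu_0^\omega\le d/2$. Obtain $\mu$ from $\mu_0$ by
moving to scenario $1$ all the mass of the scenarios $\omega>k$ and, if $k>1$,
enough of the mass of scenario $k$ to bring the total moved to $d/2$. This is
possible by the minimality of $k$, and $\mu\in\cP$. Put
\[
h^\omega=\min\{Q^\omega,Q^k\},\qquad
\lambda=\frac{Q^k-Q^1}{2},\qquad
\gamma=-\frac{Q^k+Q^1}{2},
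\]
and let $\beta^\omega$ and $\alpha^\omega$ be the positive and negative parts of
$h^\omega+\gamma$. This solution is feasible, since $h\le Q=Z$, and
$Q^1\le h^\omega\le Q^k$ gives $\alpha^\omega+\beta^\omega=|h^\omega+\gamma|\le\lambda$.
The middle inequality is tight because $\mu$ is supported on the scenarios
$\omega\le k$, where $h^\omega=Z^\omega$. Finally, each unit of mass moved lowers the
mean of $h$ by $Q^k-Q^1=2\lambda$. Either $d/2$ units were moved, or $k=1$ and
$\lambda=0$. In both cases the mean drops by $\lambda d$, so the first inequality is
tight.
\end{proof}

\subsection{Some remarks on the statement}\label{sec:remarks}
Two conventions in Section~\ref{sec:model} make explicit how \citet{luo2020} uses
the model. The members of $\cP$ are probability vectors, as in (10) and (15) of
that paper. Closed locations serve nobody even in the uncapacitated case, as in its
formula (13).

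The printed program, numbered (12) there, differs from \eqref{opt:MILP} in three
ways. It omits the constraint $\alpha^\omega+\beta^\omega\le\lambda$, which does appear
in the accompanying proof. Its objective has $\alpha^\omega-\beta^\omega$ in place of
$\beta^\omega-\alpha^\omega$. It also shares the variables $s_{ij}$ among all scenarios
under consistency alone. None of the three can be kept.
\begin{enumerate}
\item \emph{The constraint.} The printed program is unbounded whenever
$Y\ne\emptyset$: take $\alpha^\omega=t\to\infty$ and all other continuous variables
zero. If the sign is corrected but the constraint is still omitted, then
$\beta=Z$, $\alpha=0$, $\lambda=\gamma=0$ is optimal for given $y$ and $s$. The
program then maximizes the nominal expectation and ignores $d$.

\item \emph{The sign.} Suppose the constraint is restored but the printed sign is
kept. Then $s=0$, $\beta=0$, $\alpha^\omega=\lambda=t$, $\gamma=-t$ is feasible for all
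$t\ge0$ and has value $(2-d)t$. The program is unbounded for every $d<2$.

\item \emph{The ties.} Take one site, two locations of utility $1$, a budget that
allows both to open, and two scenarios with $\mu_0=(\frac12,\frac12)$, $D^1=(1,0)$
and $D^2=(0,1)$. These data are consistent. Opening both locations gives
$Q^1=Q^2=1$, so \eqref{opt:DRO} has value $1$. Shared variables force
$Z^1+Z^2\le1$, so the objective of \eqref{opt:MILP} is then at most
$\E_{\mu_0}[Z]\le\frac12$.
\end{enumerate}

The condition under which Theorem~\ref{thm:main} allows shared variables is the
weakest possible one, in the following sense.

\begin{observation}
In the setting of Theorem~\ref{thm:main}, let $Y=\{0,1\}^{\F}$, $d=0$ and
$\mu_0^\omega>0$ for all $\omega$. If the program with shared variables $s_{ij}$ is
exact for every fixed $y$, then the best location is scenario independent.
\end{observation}

\begin{proof}
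Given $i$ and a nonempty $\F'\subseteq\F_i$, open exactly the locations in $\F'$ and
take an optimal solution. Exactness makes \eqref{eqn:chain} tight for $\mu=\mu_0$.
Since $Z\le Q$ and $\mu_0>0$, we get $Z=Q$. Each site contributes to $Z^\omega$ at
most its largest open product, and $Q^\omega$ is the sum of these products. Hence
$\sum_{j\in\F'}u_{ij}D^\omega_{ij}s_{ij}=\max_{j\in\F'}u_{ij}D^\omega_{ij}$ for all
$\omega$. Any $j$ with $s_{ij}>0$ is thus a maximizer in every scenario. If there is
no such $j$, all the products vanish and any $j\in\F'$ will do.
\end{proof}

\section{Concluding Remarks}
The exactness of the single-stage reformulation reduces to the chain
\eqref{eqn:chain}. It becomes tight when each site uses its best open location, the
adversary moves mass from the best scenarios to the worst one, and the payoff is
truncated at the level where that transfer stops. This check replaces the lifting,
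dualization and linearization steps of the original proof, along with the strong
duality theorem behind them. The location vector is fixed throughout, so the
theorem also holds with the budget replaced by any other restriction on the binary
vector $y$.

\end{document}
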